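# Uniform bounds for frequencies of rare events: the exact price of dropping the common rare region

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vapnik–Chervonenkis inequalities for rare events involve the shattering coefficient at the effective sample size $np$, provided the union of the events has probability $p$. We determine what is lost when each event has probability at most $p$ and the union has probability at most $q$. Given a bound $L$ on the logarithm of that coefficient, between about $2\log(np)$ and a small multiple of $np$, the worst expected maximal deviation is found up to universal constants. In two asymptotic regimes the leading constant is found as well. The rate $\sqrt{pL/n}$ survives if and only if $q/p$ is at most polynomial in $np/L$.

## 1. Introduction

Consider independent observations $X_1,\dots,X_n$ from a law $\mu$ on $\mathbb R^d$, with empirical measure $\mu_n$. For a non-empty class $\mathcal A$ of Borel sets, put
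$$\Delta_n=\sup_{A\in\mathcal A}|\mu_n(A)-\mu(A)|.$$
The shattering coefficient $\mathbb S_{\mathcal A}(k)$ is the largest number of traces of $\mathcal A$ on $\lfloor k\rfloor$ points. Suppose that all sets of the class lie in one region of probability $p$. Building on Goix et al. (2015), Lhaut, Sabourin and Segers (2022, Theorem 3.2) proved that, if $np\ge2\log(8/\delta)$, then with probability at least $1-\delta$,
$$\Delta_n\le\sqrt{\frac{2p}{n}}\Big(2\sqrt{\log(8/\delta)+\log\mathbb S_{\mathcal A}(8np)}+1\Big).\tag{1.1}$$

Rarity enters (1.1) twice: through the factor $\sqrt p$, and through the *effective sample size* $np$ in the shattering coefficient. The first gain only requires each event to be rare. This follows from the relative deviation inequalities of Anthony and Shawe-Taylor (1993), recently sharpened by Portier (2026), which however involve $\mathbb S_{\mathcal A}(2n)$.

We ask how far the second gain extends. Assume that
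$$\mu(A)\le p\ \text{ and }\ A\subseteq\mathbb A\ \text{ for all }A\in\mathcal A,\qquad \mu(\mathbb A)\le q,\tag{1.2}$$
for some Borel set $\mathbb A$. The case $q=p$ is that of (1.1), while $q=1$ puts no constraint on the union. For instance, if each event forces some coordinate above its $(1-p)$-quantile, and the coordinate depends on the event, one may take $q=\min(dp,1)$.

Suppose that $\log\mathbb S_{\mathcal A}(k)\le L$, where $k$ is of order $np$ and $2\log k\le L\le e^{-4}k$. We show that, in the worst case, the rate $\sqrt{pL/n}$ is multiplied by a factor of order
$$\Gamma=\min\Big\{1+\frac{\log(q/p)}{\log(k/L)},\ \sqrt{1+\log(q/p)}\Big\},\tag{1.3}$$
as long as the resulting rate is below $p$. Beyond that point a Poisson-type term takes over (Section 2).

The second term of (1.3) is what the bounds of Giné and Koltchinskii (2006) give through the VC dimension. The new points are the first term, the matching lower bound and the exact constants. If shattering coefficients always grew at a steady polynomial rate, the answer would be the *square root* of the first term. That prediction is false in general.

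The upper bound rests on an inequality of Sauer type (Section 3): under the same conditions on $L$, for all $N\ge k$,
$$\log\mathbb S_{\mathcal A}(N)\le L\Big(\frac{\log(N/L)}{\log(k/L)}+\frac32\Big)^2.$$
Neither the exponent $2$ nor the leading constant $1$ can be lowered. The examples are built from cliques of random graphs and hypergraphs (Section 4). Section 5 compares the bounds.

Relating two values of a shattering coefficient is a classical problem. Bollobás and Radcliffe (1995) showed that the class of all small sets need not be extremal. Bukh and Goaoc (2019) used random simplicial complexes to study fixed $k$ and $N\to\infty$. Alon, Moshkovitz and Solomon (2019) found the exact exponent when $k\ge N^{1-o(1)}$ and $\log\mathbb S_{\mathcal A}(N)\le N^{o(1)}$. Our estimate is less precise than theirs in that range. Combined with Sauer's lemma, it gives the order of the largest possible $\log\mathbb S_{\mathcal A}(N)$ for every $N\ge k$.

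**Remark 1.1 (Conventions).** Classes are assumed pointwise measurable, so that suprema may be taken over a countable subclass. The symbols $\lesssim$ and $\asymp$ hide universal constants only. A family of sets is *hereditary* if it contains all subsets of its members.

## 2. Inequalities for individually rare events

Let $0<p\le q\le1$. Let the integer $k\ge2$ and the real number $L$ satisfy
$$np/2\le k\le8np,\qquad 2\log k\le L\le e^{-4}k.\tag{2.1}$$
These conditions imply $8\le L\le np$. Write
$$\kappa=\log(k/L)\ge4,\qquad\lambda=\log(q/p),\qquad\Gamma=\min\{1+\lambda/\kappa,\sqrt{1+\lambda}\},\qquad H=\Gamma^2L.$$
Let $\mathcal E$ be the supremum of $\operatorname E\Delta_n$ over all pairs $(\mu,\mathcal A)$ that satisfy (1.2) and $\log\mathbb S_{\mathcal A}(k)\le L$.

**Theorem 2.1.** *Under (2.1),*
$$\mathcal E\asymp\sqrt{\frac{pH}{n}}+\frac{H}{n\log(e+H/(np))}.$$
*In particular, $\mathcal E\asymp\Gamma\sqrt{pL/n}$ whenever $H\le np$.*

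**Theorem 2.2.** *Consider a sequence of parameters satisfying (2.1) and $L/\kappa\to\infty$.*

*(a) If $\lambda/\kappa\to\infty$ and $\lambda/\kappa^2\to0$, then $\displaystyle\mathcal E\sim\frac\lambda\kappa\sqrt{\frac{2pL}{n}}$.*

*(b) If $\log\lambda/\log\kappa\to\infty$ and $\lambda e^{-\kappa}\to0$, then $\displaystyle\mathcal E\sim\sqrt{\frac{\lambda}{\log2}}\sqrt{\frac{2pL}{n}}$.*

In both regimes, $\kappa$ and $\lambda$ tend to infinity. Some lower bound on $L$ of order $\log k$ is necessary. Indeed, any $k+1$ distinct sets are told apart by $k$ points. So $\mathbb S_{\mathcal A}(k)\le k$ forces $|\mathcal A|=\mathbb S_{\mathcal A}(k)$, and a union bound applies whatever $q$ is.

We pass from counting to probability with a large ghost sample, an idea of Devroye (1982). The proof of the following form of it is in Appendix A.

**Proposition 2.3.** *Assume (1.2). For integers $n,R\ge1$, set $N=(R+1)n$, $c=1+1/R$ and $B=\log2+c\log\mathbb S_{\mathcal A}(\lceil RNq\rceil)$. Then, for every $s>0$,*
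$$\operatorname E\Delta_n\le\frac cs\Big[\frac Bn+(p+\operatorname E\Delta_N)(e^s-1-s)\Big].\tag{2.2}$$
*Moreover,*
$$\operatorname E\Delta_n\le c\sqrt{\frac{2pB}{n}}+\frac{11B}{n}.\tag{2.3}$$

## 3. Working with a single shattering coefficient

Proposition 2.3 involves at least $nq$ points, whereas our hypothesis concerns about $np$ points. The next theorem relates the two.

**Theorem 3.1.** *Let $N\ge k$ be integers and let $2\le L\le e^{-4}k$. Put $\kappa=\log(k/L)$ and $\nu=\log(N/L)$. If $\log\mathbb S_{\mathcal A}(k)\le L$, then*
$$\log\mathbb S_{\mathcal A}(N)\le L\min\Big\{\Big(\frac\nu\kappa+\frac32\Big)^2,\ \frac{\nu+1}{\log2}\Big\}.$$

The proof uses a few points of a set to confine its other points to a small region. This is the container idea of Kleitman and Winston (1982), Balogh et al. (2015) and Saxton and Thomason (2015). See Campos and Samotij (2024) for a version based, like ours, on conditional densities. The sharp constant comes from letting the size of the region depend on the number of points used.

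**Lemma 3.2.** *Let $\mathcal F$ be a hereditary family on a finite set $U$, let $1\le r\le|U|$, and let $s_0,\dots,s_{r-1}>0$. Suppose that the proportion of $r$-subsets of $U$ belonging to $\mathcal F$ is less than $\exp(-\sum_is_i)$. Then there are sets $C(T)\subseteq U$, indexed by the $T\subseteq U$ with $|T|<r$, such that $|C(T)|\le e^{-s_{|T|}}|U|$ and every $F\in\mathcal F$ satisfies $T\subseteq F\subseteq T\cup C(T)$ for some $T$.*

*Proof of Lemma 3.2.* For $|T|\le r$, let $\rho(T)$ be the proportion of members of $\mathcal F$ among the $r$-subsets containing $T$. Put $t_i=\exp(-\sum_{j=i}^{r-1}s_j)$, so that $t_r=1$. Call $T$ *sparse* if $\rho(T)<t_{|T|}$. For sparse $T$ of size $i<r$, define
$$C(T)=\{v\in U\setminus T:\rho(T\cup\{v\})\ge t_{i+1}\}.$$
For other $T$, put $C(T)=\varnothing$. Since $\rho(T)$ is the average of $\rho(T\cup\{v\})$ over $v\notin T$, Markov's inequality gives $|C(T)|\le|U|t_i/t_{i+1}=e^{-s_i}|U|$.

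The empty set is sparse, so any $F\in\mathcal F$ has a maximal sparse subset $T$. Every $r$-subset of $F$ has $\rho=1$, hence $|T|<r$. Maximality gives $F\setminus T\subseteq C(T)$. ∎

*Proof of Theorem 3.1.* As $e^L<2^k$, the VC dimension is at most $v=L/\log2$. Sauer's (1972) lemma gives $\mathbb S_{\mathcal A}(N)\le(eN/v)^v$, which implies the second bound.

For the first bound we use the shifting lemma (Alon, 1983; Frankl, 1983): a family on a finite set can be replaced by a hereditary family of the same cardinality without increasing the number of traces on any subset. It therefore suffices to treat a hereditary family $\mathcal F$ on $N$ points. Let $f(U)$ be the number of its members contained in $U$, so that $f(U)\le e^L$ when $|U|\le k$. We prove by induction on $|U|$ that, for every real $y\ge0$,
$$|U|\le Le^{\kappa y}\quad\Longrightarrow\quad\log f(U)\le L(y+3/2)^2.\tag{3.1}$$

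This is clear if $|U|\le k$. Otherwise $y>1$. Put $\ell=L/\kappa$ and $r=\lceil2\ell\rceil\le L$, and define
$$\sigma_i=\frac{1+iy/\ell}{2y+2},\qquad0\le i<r.$$
Because $r-1<2\ell$, each $\sigma_i$ is less than $1$ and their average is less than $1/2$. Averaging over the $k$-subsets of $U$ shows that the proportion of $r$-subsets of $U$ in $\mathcal F$ is at most
$$e^L\Big/\binom kr\le e^L(r/k)^r\le e^{L-r\kappa}\le e^{-r\kappa/2}<\exp\Big(-\kappa\sum_i\sigma_i\Big).$$
Apply Lemma 3.2 to the members of $\mathcal F$ contained in $U$, with $s_i=\kappa\sigma_i$. If $|T|=i$, then $|C(T)|<|U|$ and $|C(T)|\le Le^{\kappa(y-\sigma_i)}$. By induction,
$$\log f(C(T))\le L(y+3/2-\sigma_i)^2\le L(y+3/2)^2-L\sigma_i(2y+2)=L(y+3/2)^2-L-i\kappa y.$$
Each $F$ is determined by $T$ and by $F\setminus T$, which is a member of $\mathcal F$ inside $C(T)$. There are at most $L^ie^{i\kappa y}/i!$ sets $T$ of size $i$. Consequently,
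$$f(U)\le e^{L(y+3/2)^2}\,e^{-L}\sum_{i<r}\frac{L^i}{i!}\le e^{L(y+3/2)^2}.$$
This proves (3.1). Take $y=\nu/\kappa$ to conclude. ∎

*Proof of the upper bounds in Theorems 2.1 and 2.2.* Since $nq\le2ke^\lambda$, we have $\lceil R(R+1)nq\rceil\le\lfloor5R^2ke^\lambda\rfloor$. Theorem 3.1 yields
$$\log\mathbb S_{\mathcal A}(\lceil R(R+1)nq\rceil)\le L\min\Big\{\Big(\frac{\lambda+\log(5R^2)}\kappa+\frac52\Big)^2,\ \frac{\lambda+\kappa+1+\log(5R^2)}{\log2}\Big\}.\tag{3.2}$$
If $R\le2+\lambda$, then $\log(5R^2)\le3+\lambda$, and the right-hand side is at most $31H$. To see this, use the first term of the minimum when $\lambda\le\kappa$, and both terms otherwise. For such $R$, therefore, $B\le63H$.

If $H\le np$, then (2.3) with $R=1$ gives $\operatorname E\Delta_n\lesssim\sqrt{pH/n}$.

If $H>np$, take $R=\lceil H/(np)\rceil$, so that $2\le R\le2+\lambda$ and $H/N\le p$. Apply (2.3) with $(N,1)$ in place of $(n,R)$. The shattering coefficient involved is covered by (3.2), so $\operatorname E\Delta_N\lesssim p$. Now (2.2) with $s=\log(e+H/(np))$ gives $\operatorname E\Delta_n\lesssim H/(ns)$.

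For Theorem 2.2, take $R=\lceil\kappa\rceil$, so that $c\to1$. By (3.2), $B\le(1+o(1))L\lambda^2/\kappa^2$ in case (a), and $B\le(1+o(1))L\lambda/\log2$ in case (b). Since $L/(np)\le8e^{-\kappa}$, both bounds are $o(np)$. The last term of (2.3) is then negligible. ∎

## 4. Working with cliques of random hypergraphs

Fix an integer $h\ge2$. In an $h$-uniform hypergraph, a *clique* is a set of vertices all of whose $h$-subsets are edges. Sets with fewer than $h$ vertices count as cliques. Below, $\lambda_h$ is a sufficiently large threshold depending only on $h$, and
$$D=\lfloor e^\lambda\rfloor,\qquad W=\lceil e^{\lambda/h}/\lambda\rceil.$$

We need a hypergraph in which every small set holds few cliques, while most sets of size $W$ hold a large one. The next lemma is proved in Appendix B.

**Lemma 4.1.** *Let $\lambda\ge\lambda_h$ and $\beta,\gamma>0$. Let the integer $\omega\in[1,\lambda]$ satisfy*
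$$\binom{\omega-1}{h-1}(1+\beta+\gamma)\le\lambda-6h\log\lambda.\tag{4.1}$$
*There is an $h$-uniform hypergraph on $D$ vertices with the following properties, where $e^{\phi(u)}$ denotes the largest number of cliques in a set of at most $u$ vertices, $u\ge1$.*

*(i) At most a fraction $2\lambda^{-3}$ of the $W$-subsets contain no clique of size $\omega$.*

*(ii) If $h=2$, then $\phi(u)\le1+4\lambda/\beta+\log u+(\log u)^2/(2\gamma)$.*

*(iii) If $\gamma\ge(h-1)\log u$ and the positive integer $V$ satisfies $\binom V{h-1}\ge2h\lambda/\beta$, then $e^{\phi(u)}\le(u+1)^{h-1}+u2^V$.*

Place $m$ disjoint copies of this hypergraph in $\mathbb R^d$. The associated *clique class* $\mathcal A$ consists of all sets of vertices that meet each copy in a clique of size at most $\omega$. It is finite and hereditary.

Let $u\ge1$ be an integer. Any $k$ vertices can be split into fewer than $m+k/u$ groups, each lying in one copy and having size at most $u$. Hence
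$$\log\mathbb S_{\mathcal A}(k)\le(m-1+\lceil k/u\rceil)\,\phi(u).\tag{4.2}$$
A given $\omega$-set lies in at most a fraction $(W/D)^\omega$ of the $W$-subsets. By (i), each copy thus has at least $\frac12(D/W)^\omega\ge e^{(1-1/h)\lambda\omega}$ cliques of size $\omega$. Therefore
$$\log|\mathcal A|\ge Q:=(1-1/h)\,m\omega\lambda.\tag{4.3}$$

**Proposition 4.2.** *Let $k\ge2$, $2\log k\le L\le e^{-4}k$ and $\kappa=\log(k/L)$. In each case below, there is a clique class with $m\le L$, $\log\mathbb S_{\mathcal A}(k)\le L$ and the stated bound on $Q$.*

*(o) If $\lambda\ge\lambda_2$, then $Q\ge\frac L{1440}\min\{\lambda^2/\kappa^2,\lambda\}$, with $h=2$.*

*(a) Fix $\varepsilon>0$. Along a sequence with $L/\kappa\to\infty$, $\lambda/\kappa\to\infty$ and $\lambda/\kappa^2\to0$, eventually $Q\ge(1-\varepsilon)L\lambda^2/\kappa^2$, with $h=2$.*

*(b) Fix $\varepsilon>0$. Along a sequence with $L/\kappa\to\infty$, $\kappa\to\infty$ and $\log\lambda/\log\kappa\to\infty$, eventually $Q\ge(1-\varepsilon)L\lambda/\log2$, with $h$ depending only on $\varepsilon$.*

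*Proof of Proposition 4.2.* (o) Take $m=\lceil L/(24\kappa)\rceil\le L$, $u=\lceil k/m\rceil$ and $b=\log u$. Then $e^\kappa\le u\le24\kappa e^\kappa+1$, so $\kappa\le b\le3\kappa$. Choose
$$\beta=8\lambda/b,\qquad\gamma=2b,\qquad\omega=\Big\lceil\frac\lambda{2(1+\beta+\gamma)}\Big\rceil.$$
Condition (4.1) holds, and (ii) gives $\phi(u)\le1+7b/4\le2b$. By (4.2), $\log\mathbb S_{\mathcal A}(k)\le(4m-2)b$. If $m=1$, this equals $2\log k\le L$. If $m\ge2$, then $m\le L/(12\kappa)$ and it is again at most $L$.

Finally, $1+\beta+\gamma\le15\max\{\kappa,\lambda/\kappa\}$. Thus $\omega\ge\frac1{30}\min\{\lambda/\kappa,\kappa\}$, which gives the bound on $Q$.

For (a) and (b), take $u=\lceil\kappa^3e^\kappa\rceil$. Then $\log u\sim\kappa$ and $k/u\le L/\kappa^3$.

(a) Fix $\eta\in(0,1)$ and choose
$$\beta=\eta^2\kappa,\qquad\gamma=\eta\kappa,\qquad\omega=\Big\lceil\frac{\lambda-12\log\lambda}{1+\beta+\gamma}\Big\rceil,\qquad m=\Big\lfloor\frac{2\eta L}{(1+3\eta)\kappa}\Big\rfloor.$$
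Condition (4.1) holds. Since $\lambda=o(\kappa^2)$, property (ii) gives $\phi(u)\le(1+2\eta+o(1))\kappa/(2\eta)$. As $m\to\infty$ and $k/u=o(m)$, the bound (4.2) is eventually at most $L$. Moreover,
$$Q\sim\frac{L\lambda^2}{(1+\eta)(1+3\eta)\kappa^2}.$$
It remains to take $\eta$ small.

(b) Fix $h$, put $\theta=(4h)^{1/(h-1)}$, and choose
$$\omega=\big\lfloor\min\{\kappa^2,\sqrt{\kappa L}\}\big\rfloor,\qquad\beta=\frac\lambda{2\binom{\omega-1}{h-1}},\qquad\gamma=(h-1)\log u,\qquad m=\Big\lfloor\frac L{\theta^2\omega\log2}\Big\rfloor.$$
Then $\omega/\kappa\to\infty$, $m\to\infty$ and $k/u=o(m)$. The left-hand side of (4.1) is $\lambda/2+O(\kappa^{2h})$. Since $\lambda$ outgrows every power of $\kappa$, both (4.1) and $\omega\le\lambda$ eventually hold. For $V=\lceil\theta\omega\rceil$,
$$\binom V{h-1}\ge\theta^{h-1}\binom\omega{h-1}\ge\frac{2h\lambda}\beta.$$
Property (iii) gives $\phi(u)\le(1+o(1))\theta\omega\log2$, so (4.2) is eventually at most $L$. Finally, $Q\sim(1-1/h)\theta^{-2}L\lambda/\log2$, and $\theta\to1$ as $h\to\infty$. ∎

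This already shows that Theorem 3.1 is sharp.

**Corollary 4.3.** *Let $N\ge k\ge2$ and $2\log k\le L\le e^{-4}k$. Let $G$ be the largest value of $\log\mathbb S_{\mathcal A}(N)$ subject to $\log\mathbb S_{\mathcal A}(k)\le L$. With $\kappa,\nu$ as in Theorem 3.1,*
$$G\asymp L\min\{\nu^2/\kappa^2,\nu\}.$$
*In regimes (a) and (b) of Proposition 4.2, with $\nu$ in place of $\lambda$, we have $G\sim L\nu^2/\kappa^2$ and $G\sim L\nu/\log2$, respectively.*

*Proof of Corollary 4.3.* Theorem 3.1 gives the upper bounds. If $\nu<\lambda_2$, the class of all subsets of $\lfloor L\rfloor$ points gives the lower bound. Otherwise, apply Proposition 4.2 with $\lambda=\nu$. The class lives on $mD\le N$ points, so $G\ge Q$ by (4.3). ∎

A class can be large without having a large deviation, because its sets may overlap heavily. Property (i) rules this out here: it lets us find a large clique among the most frequently sampled vertices.

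**Lemma 4.4.** *Assume (2.1) and $\lambda=\log(q/p)\ge\lambda_h$. Let $\mathcal A$ be a clique class with $\log\mathbb S_{\mathcal A}(k)\le L$. There is a law $\mu$ satisfying (1.2) such that, with probability at least $1-1/\lambda$,*
$$\Delta_n\ge(1-3/\sqrt\lambda)\sqrt{2pQ/n}.\tag{4.4}$$
*If $h=2$ and $y:=2Q/(np)\ge100$, then also, with probability at least $1-1/\lambda$,*
$$\Delta_n\ge Q/(5n\log y).\tag{4.5}$$

*Proof of Lemma 4.4.* Give each vertex mass $\tau=p/(m\omega)\le e^{-\lambda}$, and put the remaining mass on one further point. Every set of the class has mass at most $p$. The vertices have total mass $Dp/\omega\le q$, so (1.2) holds. The class shatters a set of size $m\omega$, whence $m\omega\le L/\log2\le np$. Thus $a:=n\tau\ge1$.

Suppose that an integer $j\ge a$ satisfies
$$\operatorname P(\mathrm{Bin}(n,\tau)\ge j)\ge\frac{e^{-(1-1/h)\lambda}}{5\sqrt\lambda}.\tag{4.6}$$
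Call a vertex *heavy* if it is sampled at least $j$ times. In a given copy, the number of heavy vertices has mean at least $2W$. Its variance is at most its mean, because increasing functions of distinct multinomial counts have non-positive covariance (Joag-Dev and Proschan, 1983). By Chebyshev's inequality, this number is below $W$ with probability at most $2/W\le\lambda^{-3}$.

Given its size, the set of heavy vertices in the copy is uniformly distributed. By (i), it fails to contain a clique of size $\omega$ with probability at most $3\lambda^{-3}\le\lambda^{-2}$. By Markov's inequality, with probability at least $1-1/\lambda$, at most $m/\lambda$ copies fail. Taking one heavy clique of size $\omega$ in each of the other copies gives
$$n\Delta_n\ge(1-1/\lambda)\,m\omega\,(j-a).\tag{4.7}$$

For (4.4), we use Slud's (1977, Theorem 2.1) inequality: if $\tau\le1/4$ and $j$ is an integer in $[n\tau,n]$, then
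$$\operatorname P(\mathrm{Bin}(n,\tau)\ge j)\ge1-\Phi\Big(\frac{j-n\tau}{\sqrt{n\tau(1-\tau)}}\Big),$$
where $\Phi$ is the standard normal distribution function. Let $z=\sqrt{2(1-1/h)\lambda}$ and $j=\lfloor a+z\sqrt{a(1-\tau)}\rfloor$. For large $\lambda$, we have $a\le j\le n$ and $1-\Phi(z)\ge e^{-z^2/2}/(3z)$, so (4.6) holds. Also,
$$j-a\ge(1-2/\sqrt\lambda)z\sqrt a,\qquad m\omega z\sqrt a=\sqrt{2npQ}.$$
Hence (4.7) gives (4.4).

For (4.5), note that $y=\lambda/a$, and take $j=\lfloor\lambda/(4\log y)\rfloor$. Then $j\le\lambda\le n$. Since $y/(4\log y)\ge5$ and $a\ge1$, we have $j-a\ge\lambda/(8\log y)$. Furthermore,
$$\operatorname P(\mathrm{Bin}(n,\tau)=j)\ge(a/j)^je^{-2a}\ge y^{-j}e^{-2\lambda/y}\ge e^{-\lambda/2}.$$
So (4.6) holds, and (4.7) gives (4.5). ∎

*Proof of the lower bounds in Theorems 2.1 and 2.2.* For Theorem 2.2, combine Proposition 4.2(a) or (b) with (4.4), and let $\varepsilon\to0$.

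For Theorem 2.1, suppose first that $\lambda\ge\max\{\kappa,\lambda_2\}$. Proposition 4.2(o) gives $Q\ge H/5760$, so $\mathcal E\gtrsim\sqrt{pH/n}$ by (4.4). If $Q<50np$, then $H\lesssim np$, and the second term in the theorem is at most a constant times the first. If $Q\ge50np$, that term is supplied by (4.5), since $x\mapsto x/\log(e+x)$ is increasing.

Suppose now that $\lambda<\max\{\kappa,\lambda_2\}$. Then $H\lesssim L\le np$, and it suffices to show $\mathcal E\gtrsim\sqrt{pL/n}$. Take all subsets of $V=\lfloor L\rfloor$ points, each of mass $p/V$. The centred count $Y$ of one point has variance $\sigma^2\ge7np/(8V)\ge1$, and $\operatorname EY^4\le3\sigma^4+\sigma^2\le4\sigma^4$. Hölder's inequality gives $\operatorname E|Y|\ge\sigma/2$. Since $n\Delta_n$ is at least half the sum of the absolute centred counts,
$$\operatorname E\Delta_n\ge\frac{V\sigma}{4n}\ge\frac15\sqrt{\frac{pL}n}.\qquad∎$$

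## 5. Comparison of the bounds

Under (2.1), Theorem 2.1 has the following consequences.

- When $q=p$, the order $\sqrt{pL/n}$ in (1.1) cannot be improved.
- This order remains valid exactly when $\lambda=O(\kappa)$, that is, when $q/p\le(k/L)^{O(1)}$. In the example of the introduction, the dimension may therefore be polynomial in $np/L$.
- If $\lambda/\kappa\to\infty$, no change of constants saves (1.1) at a fixed confidence level. By (4.4), our examples have $\Delta_n\gtrsim\Gamma\sqrt{pL/n}$ with probability tending to one, and $\Gamma\to\infty$.

The upper bounds also give confidence statements. By Bousquet's (2002) inequality, under (1.2) and with probability at least $1-\delta$,
$$\Delta_n\le\operatorname E\Delta_n+\sqrt{\frac{2(p+2\operatorname E\Delta_n)\log(1/\delta)}n}+\frac{\log(1/\delta)}{3n}.$$

The table lists asymptotic equivalents of three factors multiplying $\sqrt{pL/n}$, for $q=1$ and $L=(\log n)^2$.

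| Effective sample size $np$ | Polynomial-growth prediction $\sqrt{1+\lambda/\kappa}$ | Optimal factor $\Gamma$ | VC-dimension bound $\sqrt{1+\lambda}$ |
|---|---|---|---|
| $n^{1-\alpha}$, $0<\alpha<1$ | $(1-\alpha)^{-1/2}$ | $(1-\alpha)^{-1}$ | $\sqrt{\alpha\log n}$ |
| $\exp((\log n)^{3/4})$ | $(\log n)^{1/8}$ | $(\log n)^{1/4}$ | $\sqrt{\log n}$ |
| $(\log n)^4$ | $\sqrt{\log n/(2\log\log n)}$ | $\sqrt{\log n}$ | $\sqrt{\log n}$ |

Theorem 2.2 supplies the exact constant in the second and third rows: $\sqrt2$ and $\sqrt{2/\log2}$, respectively. Outside its two regimes, we have determined only the order of $\mathcal E$.

## References

Alon, N. (1983). On the density of sets of vectors. *Discrete Math.* 46, 199–202.

Alon, N., Moshkovitz, G., Solomon, N. (2019). Traces of hypergraphs. *J. London Math. Soc.* 100, 498–517.

Anthony, M., Shawe-Taylor, J. (1993). A result of Vapnik with applications. *Discrete Appl. Math.* 47, 207–217.

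Balogh, J., Morris, R., Samotij, W. (2015). Independent sets in hypergraphs. *J. Amer. Math. Soc.* 28, 669–709.

Bollobás, B., Erdős, P. (1976). Cliques in random graphs. *Math. Proc. Cambridge Philos. Soc.* 80, 419–427.

Bollobás, B., Radcliffe, A. J. (1995). Defect Sauer results. *J. Combin. Theory Ser. A* 72, 189–208.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334, 495–500.

Bukh, B., Goaoc, X. (2019). Shatter functions with polynomial growth rates. *SIAM J. Discrete Math.* 33, 784–794.

Campos, M., Samotij, W. (2024). Towards an optimal hypergraph container lemma. Preprint.

Devroye, L. (1982). Bounds for the uniform deviation of empirical measures. *J. Multivariate Anal.* 12, 72–79.

Frankl, P. (1983). On the trace of finite sets. *J. Combin. Theory Ser. A* 34, 41–45.

Giné, E., Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.* 34, 1143–1216.

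Goix, N., Sabourin, A., Clémençon, S. (2015). Learning the dependence structure of rare events: a non-asymptotic study. *Proc. COLT*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Joag-Dev, K., Proschan, F. (1983). Negative association of random variables, with applications. *Ann. Statist.* 11, 286–295.

Katona, G. (1968). A theorem of finite sets. In *Theory of Graphs*, Akadémiai Kiadó, 187–207.

Kleitman, D. J., Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Math.* 41, 167–172.

Kruskal, J. B. (1963). The number of simplices in a complex. In *Mathematical Optimization Techniques*, Univ. California Press, 251–278.

Lhaut, S., Sabourin, A., Segers, J. (2022). Uniform concentration bounds for frequencies of rare events. *Statist. Probab. Lett.* 189, 109610.

Portier, F. (2026). A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719.

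Sauer, N. (1972). On the density of families of sets. *J. Combin. Theory Ser. A* 13, 145–147.

Saxton, D., Thomason, A. (2015). Hypergraph containers. *Invent. Math.* 201, 925–992.

Slud, E. V. (1977). Distribution inequalities for the binomial law. *Ann. Probab.* 5, 404–412.

## Appendix A. Proof of Proposition 2.3

Extend the sample to $N$ observations, and let $\mu'$ be the empirical measure of the last $Rn$. Then $\mu_n-\mu'=c(\mu_n-\mu_N)$, so Jensen's inequality gives
$$\operatorname E\Delta_n\le c\operatorname E\sup_{A\in\mathcal A}|\mu_n(A)-\mu_N(A)|.$$
On the right, we may replace the first $n$ indices by a uniformly random $n$-subset $I$ of $\{1,\dots,N\}$.

Condition on the observations, and put $Y_A=\sum_{i\in I}\mathbf 1_A(X_i)-n\mu_N(A)$. Sampling without replacement gives no larger exponential moments than sampling with replacement (Hoeffding, 1963, Theorem 4). As $\mu_N(A)\le p+\Delta_N$,
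$$\operatorname E_Ie^{\pm sY_A}\le\exp\{n(p+\Delta_N)(e^s-1-s)\}.$$
If $K$ observations fall in $\mathbb A$, there are at most $\mathbb S_{\mathcal A}(K)$ distinct variables $Y_A$. Hence
$$s\operatorname E_I\sup_A|Y_A|\le\log(2\mathbb S_{\mathcal A}(K))+n(p+\Delta_N)(e^s-1-s).$$
Let $j=\lceil RNq\rceil$. Shattering coefficients are submultiplicative, so
$$\operatorname E\log\mathbb S_{\mathcal A}(K)\le(1+\operatorname EK/j)\log\mathbb S_{\mathcal A}(j)\le c\log\mathbb S_{\mathcal A}(j).$$
Taking expectations proves (2.2).

Write $x=\operatorname E\Delta_n$ and $b=B/n$. Since $N$ is a multiple of $n$, the triangle inequality gives $\operatorname E\Delta_N\le x$. In (2.2), use $e^s-1-s\le s^2/(2(1-s/3))$, valid for $0<s<3$, with $1/s=1/3+\sqrt{(p+x)/(2b)}$. This yields
$$x\le c\sqrt{2b(p+x)}+cb/3.$$
Solving for $\sqrt{p+x}$ gives $\sqrt{p+x}\le\sqrt p+(c\sqrt2+\sqrt{c/3})\sqrt b$. Substituting back,
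$$x\le c\sqrt{2pb}+\big(2c^2+c\sqrt{2c/3}+c/3\big)b.$$
The last coefficient is less than $11$ because $c\le2$. ∎

## Appendix B. Proof of Lemma 4.1

Include each $h$-set as an edge independently with probability $\rho=e^{-1-\beta-\gamma}$.

*Local sparsity.* For an integer $u\ge1$, let $x=\max\{e^{-\gamma}\binom uh,\,2\lambda u/\beta\}$. By Chernoff's bound, a given $u$-set contains at least $x$ edges with probability at most
$$\Big(e\rho\tbinom uh\big/x\Big)^x\le e^{-\beta x}\le e^{-2\lambda u}.$$
There are at most $e^{\lambda u}$ such sets, and $\sum_{u\ge1}e^{-\lambda u}\le1/2$. Considering average degrees, we find that, with probability at least $1/2$, every non-empty set $U$ has a vertex lying in at most
$$\max\{e^{-\gamma}|U|^{h-1},\,2h\lambda/\beta\}\tag{B.1}$$
edges contained in $U$.

*Property (i).* We use the second moment method, as in Bollobás and Erdős (1976). Let $Y$ count the cliques of size $\omega$ in a fixed $W$-set. Let $J$ be the size of the intersection of two independent uniform $\omega$-subsets of that set. Then $\operatorname P(J=j)\le\binom\omega j(\omega/W)^j$. For $j\le\omega$, we have $\binom jh\le\frac jh\binom{\omega-1}{h-1}$, so (4.1) gives $\rho^{-\binom jh}\le(e^{\lambda/h}\lambda^{-6})^j$. Consequently,
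$$\frac{\operatorname EY^2}{(\operatorname EY)^2}=\operatorname E\rho^{-\binom Jh}\le(1+\omega\lambda^{-5})^\omega\le e^{\lambda^{-3}}.$$
By the Cauchy–Schwarz inequality, $\operatorname P(Y=0)\le\lambda^{-3}$. Conditionally on local sparsity, the expected fraction of $W$-sets without a clique of size $\omega$ is therefore at most $2\lambda^{-3}$. Fix a locally sparse hypergraph satisfying (i).

To count the cliques in a set $U$, order its vertices by repeatedly removing one that obeys (B.1) in the remaining set. Classify the non-empty cliques by their first vertex.

*Property (ii).* Write $M(u)=e^{\phi(u)}$ and $t=1+4\lambda/\beta$. If $|U|\le u$, each vertex has at most $\max\{e^{-\gamma}u,t\}$ later neighbours. Thus
$$M(u)\le u\,M(\max\{e^{-\gamma}u,t\}).$$
The empty clique is covered because the last vertex starts only one clique, while $M(t)\ge2$. Iterate until the argument reaches $t$, and use $M(t)\le2^t$. This gives
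$$\phi(u)\le t+\sum_{i\ge0}(\log u-i\gamma)_+\le t+\log u+\frac{(\log u)^2}{2\gamma}.$$

*Property (iii).* At most $(u+1)^{h-1}$ subsets of $U$ have fewer than $h$ vertices. For each vertex $v$, (B.1) shows that at most $\binom V{h-1}$ sets of $h-1$ later vertices form an edge with $v$.

We apply the Kruskal–Katona theorem (Kruskal, 1963; Katona, 1968) in the following form: given at most $\binom V{h-1}$ sets of size $h-1$, at most $\binom Vi$ sets of size $i\ge h-1$ have all their $(h-1)$-subsets among them. Summing over $i$, the vertex $v$ starts at most $2^V$ cliques of size at least $h$. Summing over $v$ proves (iii). ∎
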